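# A Graphical Criterion for Identifying Discrete Latent Variables in Chains of CG–Regressions

Claude

*Autonomous unpublished manuscript*

Running title: Latent Variables in CG–Regressions

ABSTRACT: When a CG–regression is collapsible over its latent variables, the observed data carry no information about them. We study the converse for chains of CG–regressions in which no latent continuous variable is a parent of a block containing a discrete variable. Once the latent variables without observed descendants have been removed, a propagation rule on the graph marks some discrete latent variables as *revealed*. For generic parameters, the observed distribution determines their joint distribution with the observed variables, up to finitely many recodings of the latent states. When the contingency table part of the model is unrestricted, the rule is exact: a discrete latent variable is identifiable in this sense if and only if it is revealed. If all latent variables are discrete and adjacent to continuous ones, collapsibility is the only obstacle to generic finite identifiability of the parameters.

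*Keywords:* chain graphs, collapsibility, exponential sums, generic identifiability, mixed graphical models

## 1 Introduction

This paper asks which latent variables can be recovered from the margin of a graphical model for mixed discrete and continuous data. The models are the chains of conditional Gaussian (CG) regressions of Lauritzen and Wermuth (1989). They include undirected mixed interaction models, single CG–regressions, and networks of logistic and linear regressions.

Didelez and Edwards (2004) characterised the collapsible graphical CG–regressions and ended with a dilemma. Without collapsibility over the latent variables, a standard model for the observed ones may be wrong. With collapsibility, the latent part cannot be identified. We show that the first difficulty is often the remedy for the second: the way in which a margin fails to be CG records the variables that were summed out.

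Earlier identification results use two main sources of information. One is the presence of many conditionally independent measurements (Allman et al., 2009, 2015; Stanghellini and Vantaggi, 2013). A recent result of this kind is due to Zhang et al. (2026), who identify a graph on $K$ binary latent variables from at least $2K+1$ suitably arranged measurements. The other is the shape of a mixture, as for normal mixtures (Yakowitz and Spragins, 1968), mixtures of logistic regressions (Follmann and Lambert, 1991) and mixtures of experts (Jiang and Tanner, 1999). Kivva et al. (2021) recover a latent graph when the mixture components are known and no observed variable has children. For linear models, Barber et al. (2022) give a sufficient graphical criterion.

Our result is of the second kind, but allows directed and undirected edges, joint responses and higher order interactions. There may be just one observed response, and a latent variable can be identified without being adjacent to any continuous variable. Two ideas are borrowed. Fefferman (1994) read the architecture of a deterministic neural network from the singularities of its output; see also Vlačić and Bölcskei (2021). Ritt (1927) factorised exponential sums by treating them as polynomials.

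In § 2 we define the models and the propagation rule. The main results are in § 3. Under the condition on latent continuous variables stated in the abstract, Theorem 1 shows that the rule is generically valid, even between models with different graphs. Theorem 2 shows that it is complete when the table part is unrestricted. In § 4 we relate the rule to collapsibility. In § 5 we recover individual latent variables and the graph in two subclasses. Open questions are given in § 6.

## 2 Basic notions

The variables are indexed by $\mathcal V=\Delta\cup\Gamma$. Those in $\Gamma$ are continuous. Those in $\Delta$ are discrete, with levels $0,\dots,d_v-1$ and $d_v\ge2$. A set $O$ of variables is observed and the others are latent. The covariates form a subset $c\subseteq O$, possibly empty, and all distributions are conditional on them.

### 2.1 CG chain models

Let $\mathcal G$ be a chain graph on $\mathcal V$ in which every edge at a covariate is an arrow pointing to a response. The chain components of the responses are called *blocks*, and are ordered so that parents come first. A path is *descending* if each step follows a line, or an arrow in its own direction.

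A *term* is a product of indicators $1\{i_v=l\}$, $l\neq0$, of distinct discrete variables and at most two continuous factors $y_\gamma$, which may coincide. A term is *admissible* for a block $\tau$ if its variables lie in $\tau\cup\mathrm{pa}(\tau)$, at least one lies in $\tau$, and any two that are not both parents are adjacent.

A *CG chain model* $\mathcal M$ specifies for each block a set of admissible terms, which includes all those with at most two factors. Its densities are

$$\prod_\tau f(x_\tau\mid x_{\mathrm{pa}(\tau)}),\qquad f(x_\tau\mid x_{\mathrm{pa}(\tau)})\propto\exp\psi_\tau(x),$$

where $\psi_\tau$ is a linear combination of the specified terms. The coefficient vector $\theta$ ranges over the open convex set on which the quadratic forms in the continuous responses of each block are negative definite.

The model is *graphical* if it uses all admissible terms, and *pairwise* if it uses only those with at most two factors. Homogeneous and hierarchical models lie in between. It is a *single CG–regression* if every parent is a covariate. It is *collapsible over* $b$ if all its margins over $b$ belong to the model obtained by deleting $b$ and the terms involving $b$.

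We impose two conditions unless otherwise stated.

**(C1)** Every latent vertex has a descending path to an observed vertex.

**(C2)** No latent continuous variable is a parent of a block that contains a discrete variable.

Condition (C1) costs nothing, since the vertices violating it form a union of blocks that can be integrated out in reverse order. Condition (C2) is a restriction. It holds for every single CG–regression, and whenever all latent variables are discrete.

### 2.2 The three parts of a model

Following Didelez and Edwards (2004), we call a block *weak* if it contains a discrete variable and has a continuous parent, and *strong* otherwise. Write $\mathrm{dp}(\tau)=\mathrm{pa}(\tau)\cap\Delta$.

**Definitions:**

1. A discrete vertex of $\tau$ is *exposed* if it is reached from a continuous parent of $\tau$ by a path whose interior vertices, if any, lie in $\tau\cap\Gamma$. The set $S_\tau$ of exposed vertices is non-empty exactly when $\tau$ is weak.
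2. A discrete vertex is *mixing* if it has a descending path to an observed continuous vertex whose interior vertices, if any, are continuous.

Let $i$ be the configuration of all discrete variables and $y$ that of the observed continuous ones, covariates included. Integrating out the latent continuous variables gives

$$f(i,y)=g(i,y)\;q(i)\prod_{\tau\text{ weak}}\pi_\tau(i_{S_\tau}\mid i_{\mathrm{dp}(\tau)},y).\tag{1}$$

To see this, split each block into the distribution of its discrete variables and the Gaussian distribution of its continuous variables given them. By (C2), only the Gaussian factors involve latent continuous variables. The integral of their product is a Gaussian density $g$. Connected components of $\tau\cap\Gamma$ that have no descending path within $\Gamma$ to $O$ integrate to one, so $g$ depends on $i$ only through the mixing variables.

In a weak block, the Gaussian integral over a component of $\tau\cap\Gamma$ depends on $y$ only if that component has a continuous parent. All its discrete neighbours in $\tau$ are then exposed. Hence the distribution of the unexposed discrete variables, given the exposed ones and the parents, is free of $y$. The product of these distributions and of the discrete factors of the strong blocks is $q$. We call $q$ the *table part*. The remaining factor $\pi_\tau$ is the regression of the exposed variables on the parents.

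The *table-saturated* model $\overline{\mathcal M}$ keeps $g$ and the $\pi_\tau$ as functions of $\theta$, but treats $q=\prod_\tau q_\tau$ as a separate parameter. Here $q_\tau$ is any positive distribution of the unexposed discrete variables of $\tau$, given $S_\tau$ and all discrete variables that precede $\tau$, covariates included.

A positive function $q$ has this form if and only if it passes the following test. Its sum over the unexposed variables of the last block is free of the exposed variables of that block; the same holds for the resulting function and the preceding block; and so on, ending with the constant 1. These conditions are affine, as in the sequence form of a game (von Stengel, 1996). Thus $q$ ranges over a relatively open convex set.

In § 3, a *model* is a CG chain model or a table-saturated one.

### 2.3 Revealed variables and identifiability

**Definition:** A weak block $\tau$ is *ready* for a set $e\subseteq\Delta$ if

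$$\mathrm{dp}(\tau)\subseteq e\qquad\text{or}\qquad S_\tau\cap e\ne\emptyset .$$

Start with the set of discrete vertices that are observed or mixing. Whenever a block $\tau$ is ready for the current set, add $\mathrm{dp}(\tau)\cup S_\tau$. The final set $R$ does not depend on the order of the steps. Its members are called *revealed*.

Two parameter values have the *same observed distribution* if their densities of the observed variables agree for all discrete covariate values and an open set of continuous covariate values. By analyticity the densities then agree everywhere.

**Definition:** A latent variable $v$ is *identifiable* if, for almost every parameter value, the parameter values with the same observed distribution give only finitely many joint distributions of $(X_O,X_v)$.

A parameter value is *generic* if it avoids the zero sets of countably many non-zero real analytic functions. These are named in the proofs and depend only on the model in question. Almost every value is generic, and to show that an analytic identity fails generically it suffices to find one point where it fails.

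## 3 Identification of the revealed variables

Let $\mathcal E$ be the additive group of real polynomials in $y$ of degree at most two without constant term. The functions $e^r$, $r\in\mathcal E$, are linearly independent, so their finite complex combinations form the group algebra $\mathbb C[\mathcal E]$. We call $ae^r$, $a\neq0$, a *monomial* with *exponent* $r$.

We use the following standard facts. The group $\mathcal E$ has a total order compatible with addition. For a finitely generated subgroup $L$, the ring $\mathbb C[L]$ is a Laurent polynomial ring. It therefore has unique factorisation, and its units are the monomials. If $L\subseteq L'$, then $\mathbb C[L']$ is a free $\mathbb C[L]$-module. A *character* of $L$ is a homomorphism $L\to\mathbb C\setminus\{0\}$. It extends to $\mathcal E$, and acts on the group algebra by substitution.

In (1), $g(i,\cdot)$ is a monomial, and

$$\pi_\tau(j\mid p,\cdot)=\frac{m_\tau(j,p)}{\kappa_\tau(p)},\qquad \kappa_\tau(p)=\sum_j m_\tau(j,p),$$

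where the $m_\tau(j,p)$ are monomials with positive coefficients and $m_\tau(0,p)=1$. Let $r_\tau(j,p)$ be their exponents. Let $L_\tau$ be the group these generate, and put $L=\sum_\tau L_\tau$. All exponents are analytic in $\theta$. We require of a generic value that every rational linear relation among the exponents that holds there holds for all $\theta$.

Our test points are perturbations of the point $\theta^\circ$ at which $\psi_\tau=-\frac12\sum_{\gamma\in\tau\cap\Gamma}y_\gamma^2$ for every $\tau$.

**Lemma 1** *Let $v_0,\dots,v_n$ be a path with $v_0\in\tau\cup\mathrm{pa}(\tau)$ and all other vertices in $\tau$. Let $z_k$ be the value of $v_k$ if it is continuous, and the indicator of a chosen level otherwise. If $\frac14\sum_kz_{k-1}z_k$ is added to $\psi_\tau$ at $\theta^\circ$, then $E(z_n\mid z_0)$ is strictly increasing in $z_0$.*

**Proof:** The new point belongs to the model, since the added terms are pairwise and the concentration matrix is diagonally dominant. The $z_k$ form a Markov chain with transition densities proportional to $h_k(z_k)\exp(z_{k-1}z_k/4)$. Each has a strictly monotone likelihood ratio, so conditional expectation preserves strictly increasing functions. □

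**Lemma 2** *For generic parameters:*

*(i) the sum $L=\bigoplus_\tau L_\tau$ is direct, and for fixed $\tau,p$ the exponents $r_\tau(j,p)$ are distinct;*

*(ii) each $\kappa_\tau(p)$ is irreducible in $\mathbb C[L]$, and those with different $(\tau,p)$ are not unit multiples of each other;*

*(iii) if $i$ and $i'$ differ at a mixing variable, the exponents of $g(i,\cdot)$ and $g(i',\cdot)$ differ modulo the rational span $\mathbb QL$.*

**Proof:** An integer combination of the $r_\tau(j,p)$ depends only on the parameters of $\tau$ and vanishes at $\theta^\circ$. A relation between blocks therefore splits into relations within blocks, so the sum is direct.

Let $v\in S_\tau$ and $l\neq0$. Apply Lemma 1 to a path that exposes $v$. At the resulting point, $r_\tau(j,p)=1\{j_v=l\}\,r$ for some $r\ne0$, and the exponents of the other blocks vanish. So every generic relation among the $r_\tau(j,p)$ is also satisfied by these indicators. Hence there is a homomorphism $\chi:L\to\mathbb Z^N$ that sends $r_\tau(j,p)$ to the vector with entries $1\{j_v=l\}$, for $v\in S_\tau$ and $l\ne0$, and zeros for the other blocks. This completes (i).

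The ring homomorphism induced by $\chi$ maps $\kappa_\tau(p)$ to a positive multiple of

$$\sum_j\pi_\tau(j\mid p,0)\prod_{v\in S_\tau}t_{v,j_v},\qquad t_{v,0}=1.\tag{2}$$

This polynomial has a non-zero constant term and degree one in each group of indeterminates $(t_{v,l})_l$. A proper factorisation would assign each group to just one factor, making two exposed variables independent at $y=0$. Since $\tau$ is connected, Lemma 1 excludes this generically. So (2) is irreducible.

Suppose $\kappa_\tau(p)=ab$. Then the image of one factor, say $a$, is a monomial. Grade $\mathbb C[L]$ by $\chi$, with $\mathbb Z^N$ ordered lexicographically. The highest and lowest homogeneous parts of $\kappa_\tau(p)$ are monomials, so those of $a$ are monomials too. Both survive in the image of $a$. They therefore have the same degree, and $a$ is a monomial.

Denominators from different blocks are not unit multiples, by (i). If $\kappa_\tau(p)$ and $\kappa_\tau(p')$ are unit multiples, their polynomials (2) coincide, because they have the same support and their coefficients sum to one. For $p\neq p'$ this is excluded by Lemma 1, applied to a path from a parent at which they differ to an exposed vertex. This proves (ii).

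For (iii), take a path showing that the variable is mixing, stopped at its first observed continuous vertex. Let $z_0$ indicate the level taken in $i$, and add $z_{k-1}z_k/4$ to the block of the $k$th vertex. By (C2), no weak block then depends on a continuous parent, so all $r_\tau(j,p)$ vanish. The Gaussian densities $g(i,\cdot)$ and $g(i',\cdot)$ have different means at the end of the path, and hence different exponents. □

A *cell* $C$ is the set of discrete configurations obtained by fixing the variables in a set $e\supseteq O\cap\Delta$. Put

$$F_C=\sum_{i\in C}f(i,\cdot),\qquad K(i)=\{\kappa_\tau(i_{\mathrm{dp}(\tau)}):\tau\text{ weak}\},\qquad K_C=\bigcup_{i\in C}K(i),$$

and let $P_C$ be the product of the members of $K_C$. The cell is *pure* if $e$ contains all mixing variables. Then $g$ is the same monomial $g_C$ throughout $C$, and $N_C=P_CF_C/g_C$ belongs to $\mathbb C[L]$.

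The next lemma shows that summation cancels no denominator, and that one can tell which denominators occur together. This is where (C1) enters.

**Lemma 3** *Let the parameter be generic, $C$ a pure cell and $J\subseteq K_C$. Some character annihilates every member of $J$ but not $N_C$ if and only if $J\subseteq K(i)$ for some $i\in C$.*

**Proof:** If there is no such $i$, every summand of $N_C$ is divisible by a member of $J$, so there is no such character. Conversely, it suffices to treat $J=K(i^*)$ for $i^*\in C$.

Let $e^*$ consist of $e$ and the discrete parents of all weak blocks. Let $C^*$ be the cell of configurations that agree with $i^*$ on $e^*$. For $j=(j_\tau)$ define

$$w(j)=\sum\{q(i):i\in C^*,\ i_{S_\tau}=j_\tau\text{ for all weak }\tau\}.$$

*Step 1: reduction to a mixed difference.* Write $p^*_\tau=i^*_{\mathrm{dp}(\tau)}$. Let $Z_\tau$ be the set of characters of $L_\tau$ that annihilate $\kappa_\tau(p^*_\tau)$ and no other $\kappa_\tau(p)$. Suppose a linear combination of the $m_\tau(j,p^*_\tau)$ vanishes on $Z_\tau$. By the Nullstellensatz and Lemma 2, it is divisible by $\kappa_\tau(p^*_\tau)$. Comparing highest and lowest exponents shows that the quotient is constant. So the values on $Z_\tau$ of the vector $(m_\tau(j,p^*_\tau))_j$ span the space of vectors with sum zero.

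By Lemma 2(i), characters can be chosen independently for different blocks. On $\prod_\tau Z_\tau$ the summands of $N_C$ from outside $C^*$ vanish, and $N_C$ is a nowhere vanishing factor times

$$\sum_jw(j)\prod_\tau m_\tau(j_\tau,p^*_\tau).$$

By multilinearity, it is enough to find a mixed difference of $w$, taken once in each argument $j_\tau$, that is not identically zero in the parameter.

We shall find vertices $s_\tau\in S_\tau$ and a sequence of parameters with two properties. Firstly, $q(i^*)$ stays bounded away from zero. Secondly, $q(i)\to0$ for every $i\in C^*$ that differs from $i^*$ at some $s_\tau$. The mixed difference at $i^*$ in the coordinates $s_\tau$ is then eventually non-zero. The sequence will lie in $\mathcal M$, so it serves for $\overline{\mathcal M}$ as well.

*Step 2: choice of paths.* Say that there is a *link* from $u$ to $v$, both discrete, if there is a descending path from $u$ to $v$ whose interior vertices are continuous and lie in the block of $v$.

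Every discrete vertex is joined to $e^*$ by a sequence of links, possibly empty. Indeed, stop the path given by (C1) at its first vertex in $e^*\cup O$. That vertex is discrete, since otherwise the preceding discrete vertex would be mixing and hence in $e$. The continuous vertices passed on the way are latent. By (C2), each lies in the block of the next discrete vertex.

Measure distance to $e^*$ by the number of links. Choose $s_\tau\in S_\tau$ at least distance, and follow a shortest sequence of links from each $s_\tau$. We can arrange that all chosen links through one connected component $B$ of the continuous vertices of a block end at the same vertex: take a discrete neighbour of $B$ in that block at least distance.

No chosen link ends at an exposed vertex. Inside $\tau$ this follows from the choice of $s_\tau$. After leaving $\tau$ the sequence enters only strong blocks, because $e^*$ contains the discrete parents of the weak ones.

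*Step 3: choice of parameters.* Put $z_v=1\{i_v=i^*_v\}$, start from $\theta^\circ$ and let $T\to\infty$. For a chosen link that is a single edge from $u$ to $v$, add $-T(1-z_u)z_v$ to the block of $v$.

For the links through a component $B$, ending at $v$, give $B$ a concentration matrix $\Omega$ equal to the identity minus a small positive multiple of its adjacency matrix. All entries of $\Omega^{-1}$ are then positive. Add

$$T^{-1}\sum_u(1-z_u)\,y_{\gamma(u)}-T^2z_v\,y_{\gamma(v)},$$

where $u$ runs over the starting points of these links, and $\gamma(u),\gamma(v)\in B$ are adjacent to $u,v$. Integration over $B$ contributes to the log probability a multiple of $z_v$, which we cancel by a main effect, together with

$$-T\sum_u(\Omega^{-1})_{\gamma(u)\gamma(v)}(1-z_u)z_v+O(T^{-2}).$$

Thus each chosen link carries a penalty of order $T$ on the event $z_u=0,\ z_v=1$. Whatever the values of its parents and exposed variables, a block can avoid all penalties by taking $z_v=0$ at the ends of its links. So the normalising constants in $q$ stay bounded away from zero and infinity.

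The configuration $i^*$ incurs no penalty. If $i\in C^*$ has $z_{s_\tau}=0$, then $z$ changes from 0 to 1 along some link between $s_\tau$ and $e^*$, so $q(i)\to0$. □

We now compare two models with the same observed variables and covariates, each at a generic parameter value. Primes refer to the second model.

**Lemma 4** *Suppose $F_C=F_{C'}$ for cells $C$ and $C'$ of the two models.*

*(i) The sets $K_C$ and $K_{C'}$ coincide up to units, and the exponents of their members generate the same group $D$.*

*(ii) The pure cells obtained from $C$ and $C'$ by fixing the mixing variables can be paired so that paired cells have the same $F$.*

*(iii) If $C$ and $C'$ are pure, then $g_{C'}/g_C$ has its exponent in $D$, and the families $\{K(i):i\in C\}$ and $\{K(i'):i'\in C'\}$ coincide up to units.*

**Proof:** Let $\Lambda$ be a finitely generated group containing all exponents of both models. Let $C_k$ be the pure cells obtained from $C$. Then

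$$P_CF_C=\sum_kg_{C_k}a_k,\qquad a_k=N_{C_k}P_C/P_{C_k}.\tag{3}$$

We claim that (3) is coprime to $P_C$ in $\mathbb C[\Lambda]$. Suppose a prime $\rho$ divides both (3) and some $\kappa\in K_C$. Grade the ring by the torsion-free group $\Lambda/(\Lambda\cap\mathbb QL)$. Since $\kappa$ is homogeneous, so is $\rho$. By Lemma 2(iii), the summands in (3) are its homogeneous parts, so $\rho$ divides every $a_k$.

Choose $k$ with $\kappa\in K_{C_k}$. By Lemmas 2 and 3, the prime $\kappa$ of $\mathbb C[L]$ does not divide $a_k$. Multiplication by $a_k$ is therefore injective on $\mathbb C[L]/(\kappa)$, and by freeness on $\mathbb C[\Lambda]/(\kappa)$. But it annihilates the non-zero class of $\kappa/\rho$. This proves the claim.

Hence $P_C$ is the denominator of $F_C$ in lowest terms, and $P_{C'}$ is a unit multiple of $P_C$. All coefficients are positive, so the exponents of $P_C$ include zero and every exponent of every member of $K_C$. Their differences thus generate $D$. So $D$ is the same in both models, and the unit lies in $\mathbb C[D]$. Unique factorisation in $\mathbb C[D]$ gives (i).

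The summands in (3) are non-zero and have their exponents in distinct cosets of $D$. Comparing cosets gives (ii) and the first part of (iii). For pure cells, $N_{C'}$ is then a unit multiple of $N_C$. The sets $K(i)$ are the maximal sets $J$ described in Lemma 3, which gives the rest of (iii). □

Knowing the denominators does not determine the numerators. The identity $\sum_j\pi_\tau(j\mid p,\cdot)=1$ allows mass to be moved between parent configurations. The next lemma gives two situations in which this is impossible, and they correspond to the two ways in which a block can be ready.

**Lemma 5** *Let $\kappa_1,\dots,\kappa_n$ be irreducible Laurent polynomials with positive coefficients, no two of them unit multiples. Let $a_p$ and $a'_p$ be non-negative combinations of the monomials of $\kappa_p$, and let $u$ be a monomial with positive coefficient. Suppose*

$$\sum_p\frac{a_p}{\kappa_p}=u\sum_p\frac{a'_p}{\kappa_p}.\tag{4}$$

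*If $n=1$, or if each $a_p$ omits a monomial of $\kappa_p$, then $a_p=ua'_p$ for all $p$.*

**Proof:** The case $n=1$ is immediate. In general, clearing denominators shows that $a_p-ua'_p=b_p\kappa_p$, where the $b_p$ are real Laurent polynomials with sum zero. Order the exponents so that the exponent $\lambda$ of $u$ satisfies $\lambda\ge0$. Suppose that not all $b_p$ vanish, and let $\alpha$ and $\beta$ be the lowest and highest exponents occurring among them.

Some $b_p$ has a negative coefficient at $\alpha$. The lowest monomial of $b_p\kappa_p$ is then negative, so its exponent occurs in $ua'_p$. This gives $\alpha\ge\lambda$. Some $b_p$ has a positive coefficient at $\beta$. The highest monomial of that $b_p\kappa_p$ is positive, so its exponent occurs in $a_p$. This gives $\beta\le0$.

Therefore $\alpha=\beta=\lambda=0$, and some $b_p$ is a positive constant. But then $a_p=b_p\kappa_p+ua'_p$ omits no monomial of $\kappa_p$, a contradiction. □

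**Lemma 6** *Let $C$ and $C'$ be pure cells with fixed sets $e$ and $e'$, and suppose $F_C=F_{C'}$. Let $\tau$ be ready for $e$, and partition $C$ by fixing $\mathrm{dp}(\tau)\cup S_\tau$. Then $C'$ has a partition whose parts can be paired with these so that paired parts have the same $F$. Each part of $C'$ is obtained by fixing $\mathrm{dp}(\tau')\cup S_{\tau'}$ for some block $\tau'$ that is ready for $e'$.*

**Proof:** Let $\kappa_1,\dots,\kappa_n$ be the members of $K_C$ that belong to $\tau$. Each $K(i)$, $i\in C$, contains exactly one of them. By Lemma 4, so does each $K(i')$, $i'\in C'$. Replacing a denominator by a unit multiple does not change the ratios $m/\kappa$, where $m$ runs over its monomials. So the regressions $\pi$ occurring in the two cells are built from the same ratios.

By Lemma 2(i), $D=D_1\oplus D_2$, where $D_1$ is generated by the exponents of $\kappa_1,\dots,\kappa_n$ and $D_2$ by those of the other members of $K_C$. Dividing $F_C=F_{C'}$ by $g_C$ gives an identity of the form (4). Here $u$ is the $D_1$ part of $g_{C'}/g_C$, and the coefficients of $a_p$ and $a'_p$ are fractions over $\mathbb C[D_2]$. Each coefficient is either zero or takes a positive value at every positive real character of $D_2$.

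If $\mathrm{dp}(\tau)\subseteq e$, then $n=1$. If $S_\tau$ meets $e$, each $a_p$ omits a monomial. So Lemma 5 applies at every positive character of $D_2$. These characters are Zariski dense, and hence $a_p=ua'_p$ identically. Comparing exponents in $D_1$ pairs the non-zero summands on the two sides.

A summand of $a_p$, multiplied by $g_C/\kappa_p$, is the function $F$ of one part of $C$. The corresponding summand on the other side collects the $i'\in C'$ that use one particular ratio $m/\kappa_p$. By Lemma 2, these form a cell in which $\mathrm{dp}(\tau')\cup S_{\tau'}$ has been fixed, where $\tau'$ is the block of the second model to which $\kappa_p$ belongs.

It remains to show that $\tau'$ is ready. If $n=1$, then $\kappa_1$ lies in every $K(i')$, so $\mathrm{dp}(\tau')\subseteq e'$. Otherwise $a'_p$, like $a_p$, has fewer monomials than $\kappa_p$, so $S_{\tau'}$ meets $e'$. □

Let $f_R$ be the sum of (1) over the unrevealed discrete variables. A *recoding* is a bijection $\Phi$ from the configurations of $R$ to those of $R'$ that leaves the observed coordinates unchanged. The *observed dimension* of a model is the largest rank, over all parameter values, of the family of gradients of the values of the observed density.

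**Theorem 1** *Consider two models that satisfy (C1) and (C2) and have the same observed variables and covariates. Their graphs and latent variables may differ.*

*(i) If generic parameter values of the two models have the same observed distribution, then there is a recoding $\Phi$ such that*

$$f_R(i_R,y)=f'_{R'}(\Phi(i_R),y)\quad\text{for all }i_R,y.\tag{5}$$

*(ii) For almost every parameter value of the first model, the second value need not be generic, provided that the observed dimension of the second model is at most that of the first.*

**Proof:** For each observed discrete configuration, Lemma 4(ii) pairs the pure cells of the two models. Suppose that in some pair $e\ne R$ or $e'\ne R'$. Then one of the two models has a ready block that enlarges its fixed set. Apply Lemma 6 to that block, interchanging the models if necessary. In each new pair the fixed sets are still contained in $R$ and $R'$, and $|e|+|e'|$ has increased. After finitely many steps every pair has $e=R$ and $e'=R'$. This pairing is the recoding required in (i).

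For (ii), let $d$ be the observed dimension of the first model. Choose $d$ values of the observed density that define a map $A$ from its parameter space to $\mathbb R^d$ of rank $d$ somewhere. By analyticity the rank is $d$ almost everywhere, so preimages of null sets are null. Let $A'$ be given by the same $d$ values in the second model.

By the theorems of Sard and Fubini, almost every $t\in\mathbb R^d$ is a regular value of $A'$ such that generic points are dense in its fibre. There are only countably many models, so this holds for all of them at once. Take a generic value of the first model that is mapped to such a $t$.

Any value of the second model with the same observed distribution lies in the fibre over $t$. Near this value the gradients of $A'$ span those of all values of the observed density, since the observed dimension is at most $d$. The observed distribution is therefore locally constant along the fibre. So the value is a limit of generic values to which (i) applies. There are finitely many recodings, so one of them works along a subsequence, and (5) follows by continuity. □

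We now show that the rule cannot be improved without using restrictions on the table part.

**Theorem 2** *Let $\mathcal M$ be a CG chain model satisfying (C1) and (C2). Every revealed latent variable is identifiable in $\mathcal M$. In the table-saturated model $\overline{\mathcal M}$, a discrete latent variable is identifiable if and only if it is revealed.*

**Proof:** Sufficiency follows from Theorem 1(ii), with the two models equal.

Let $v\in\Delta\setminus R$. If $v$ is exposed, its block is not ready for $R$ and so has a discrete parent outside $R$. Repeating this argument gives unrevealed vertices $u_0,\dots,u_n=v$, with $n\geq0$, such that $u_0$ is unexposed and each later $u_k$ is exposed in a block with parent $u_{k-1}$.

For $a=0,1$, let $q^a$ be the table that sets $u_0=a$ and makes all other unexposed discrete responses independent and uniform. Let $f^a$ be (1) with this table. Both tables satisfy the affine conditions of § 2.2. Hence, for any positive table $q$ and small $|\epsilon|$,

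$$q+\epsilon(q^1-q^0)$$

is again a positive table. The density changes by $\epsilon(f^1-f^0)$.

The factor $g$ and the regressions of the blocks that are ready for $R$ involve no unrevealed discrete variable. In every other weak block, all exposed variables are unrevealed. So when the unrevealed variables are summed out of $f^a$ in reverse order, each such regression sums to one, and the result does not depend on $a$. Thus the observed distribution is the same for all $\epsilon$.

On the other hand, $f^0$ and $f^1$ give different distributions of $(X_O,X_v)$ for generic $\theta$. For $n=0$ this is clear. For $n\geq1$, apply Lemma 1 in each block to a path from $u_{k-1}$ to $u_k$, using indicators of level 1. At this point the probability that $X_v=1$ is larger under $f^1$ than under $f^0$, and analyticity gives the generic statement. Different values of $\epsilon$ therefore give different distributions of $(X_O,X_v)$, so $v$ is not identifiable. □

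## 4 Implications for collapsibility

Consider a single graphical CG–regression. Didelez and Edwards (2004, Lemma 7) showed that all its observed margins are CG–regressions if and only if each connected component $b$ of the latent set either has $\mathrm{bd}(b)\subseteq c$ or is *strong*. Here $b$ is strong if it contains no discrete vertex or has only discrete boundary vertices. The components that violate this condition are exactly those in which something is revealed.

**Corollary 1** *In a single graphical CG–regression with any set of latent responses, delete the latent components $b$ with $\mathrm{bd}(b)\subseteq c$. A remaining discrete latent variable is revealed, and hence identifiable, precisely when the following graphical condition for being revealed holds: it is joined to an observed continuous variable by a path with no discrete interior vertex. A remaining component contains a revealed variable if and only if it is not strong.*

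**Proof:** The deletion ensures (C1), and (C2) is automatic. All parents are observed, so every weak block is ready. The revealed latent variables are therefore the mixing and the exposed ones, which gives the path condition.

Stop such a path at its first observed vertex. This is a continuous boundary vertex of the component, which is therefore not strong. Conversely, in a component that is not strong, follow a path from a continuous boundary vertex to the first discrete vertex. That vertex satisfies the path condition. □

When every latent variable is discrete and adjacent to a continuous one, the dilemma of § 1 becomes an equivalence, for arbitrary chain graphs.

**Corollary 2** *Let $\mathcal M$ be a CG chain model, not assumed to satisfy (C1), in which every latent variable is discrete and has a continuous parent, child or neighbour. The following are equivalent:*

*(i) $\mathcal M$ is not collapsible over any non-empty set of latent variables;*

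*(ii) condition (C1) holds;*

*(iii) for almost every $\theta$, only finitely many parameter values have the same observed distribution as $\theta$.*

**Proof:** The model is collapsible over the set of vertices that violate (C1), so (i) implies (ii).

Assume (ii). Suppose some latent variable is unrevealed, and take one in the earliest possible block. It is not mixing, so it has a continuous parent and is exposed. The discrete parents of its block are revealed, so the block is ready, a contradiction. Thus $R=\Delta$. The complete density determines $\theta$, so Theorem 1(ii) gives (iii).

If (i) fails, the observed distributions belong to a model with fewer parameters. The observed dimension is then less than the number of parameters of $\mathcal M$. By the constant rank theorem, almost every $\theta$ lies on a curve along which the observed distribution is constant. So (iii) fails. □

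**Examples:**

In all examples $X$ is a continuous covariate, the other variables are discrete, and the models are graphical.

Let $I$ and $J$ be binary joint responses connected by a line, with $J$ latent. If only $I$ has the parent $X$, as in Figure 2b of Didelez and Edwards (2004), then $J$ is unrevealed and the model is collapsible. If both have the parent $X$, as in their Figure 2c, then $J$ is revealed. The single curve $P(I=1\mid x)$ then generically determines the whole model up to four recodings, which exchange the levels of $J$ separately within each level of $I$. All four preserve the model, so recodings that depend on observed responses cannot be excluded from Theorem 1.

Next consider the instrumental variable graph

$$X\to A\to Y,\qquad A\leftarrow U\to Y,$$

with $U$ latent and having any finite number of levels. The confounder $U$ is adjacent to no continuous variable. But $A$ is exposed and observed, so $U$ is revealed. A recoding must preserve the denominator $\kappa_{\{A\}}(u)$, so it merely renames the levels of $U$. The causal effect $\sum_uP(u)P(y\mid a,u)$ is thus generically identified, whereas without a parametric form it can in general only be bounded (Balke and Pearl, 1997).

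Identification can propagate further. Add a latent variable $W$ with parents $U$ and $X$, and an arrow $W\to Y$. Once $U$ is revealed the block $\{W\}$ is ready, so $W$ is revealed too.

Finally, return to the instrumental variable graph and let $A$ be latent as well as $U$. No block is ready, and the model coincides with its table-saturated version. By Theorem 2 neither variable is identifiable. This is so although $A$ has a continuous parent, and although Lemma 4 recovers the collection of curves $P(A=a\mid u,x)$. Adjacency to a continuous variable is therefore neither necessary nor sufficient for identifiability.

## 5 Recovering the variables and the graph

A recoding may scramble different latent variables. We now give two cases in which more can be said. Call two latent vertices of a single CG–regression *twins* if they are adjacent and are adjacent to the same other vertices. Discrete twins can be *fused* into one variable, whose levels are the pairs of their levels. This leaves the graphical model unchanged.

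**Theorem 3** *Consider two CG chain models satisfying (C1), in which every latent variable is discrete and adjacent to a continuous variable. Suppose they have the same observed distribution at generic parameter values.*

*(i) If both are pairwise, their complete distributions agree after renaming the latent variables and the levels of each.*

*(ii) If both are single CG–regressions, their graphs are isomorphic after fusing twins. The isomorphism fixes the observed vertices and preserves the numbers of levels.*

**Proof:** As in Corollary 2, all latent variables are revealed, so (5) holds for the complete densities.

(i) For a quotient of exponential sums, let $\nu$ be the highest exponent of the numerator minus that of the denominator. In a pairwise model the concentration matrices are constant. The exponents of $\exp\psi_\tau$ and of its Gaussian integral are therefore additive in the discrete variables. It follows that

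$$\nu(f(i,\cdot))=\lambda_0+\sum_{v\in H}\lambda_v(i_v),\qquad\lambda_v(0)=0,$$

where $H$ is the set of discrete vertices adjacent to a continuous one. When the coefficients of all arrows between continuous variables vanish, the $\lambda_v(l)$, $l\ne0$, are linear forms with separate free coefficients. They are thus generically independent over $\mathbb Q$.

Hence $\nu$ determines $i_H$, and $\Phi$ induces a bijection between the configurations of $H$ and $H'$ that preserves $\nu$. Two distinct configurations differ in exactly one coordinate if and only if no other unordered pair has the same sum of $\nu$-values. So the bijection is an isomorphism between Cartesian products of complete graphs. Such an isomorphism consists of a bijection of the coordinates and bijections of their levels (Sabidussi, 1960). Since $\Phi$ fixes the observed coordinates, it maps latent variables to latent variables.

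(ii) Make the covariates mutually adjacent, and ignore directions. Restrict each continuous variable to $\{0,1\}$, with $d_v=2$, and let $\Phi$ act as the identity on these variables. Rename the latent levels of the second model so that $\Phi(0)=0$. We have $\log f(x)=\psi(x)-k(x_c)$, where $\psi$ is a sum of functions of complete sets. Up to functions of $x_c$, the terms of $\psi$ span all functions of a single vertex or edge. These properties are unaffected by renaming levels.

The *support* of a configuration is its set of non-zero coordinates. Call $x$ and $x'$ *separated* if their supports are disjoint and not joined by an edge. We claim that, generically, this holds if and only if one of $x_c,x'_c$ is zero and there is an $x''$ with

$$x''_c=x_c+x'_c,\qquad f(x)f(x')=f(0)f(x'').\tag{6}$$

For a separated pair, take $x''=x+x'$; this works because every complete set misses one of the two supports. Conversely, the normalising constants cancel in (6), leaving a linear relation in $\theta$. At a generic value it must hold identically. Then $\{x_h,x'_h\}=\{0,x''_h\}$ for every vertex or edge $h$, so no such $h$ meets both supports. This proves the claim, and shows that $\Phi$ preserves separation.

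Let $W(x)$ be the set of configurations not separated from $x$, and write $W_v$ for this set when the support of $x$ is $\{v\}$. Then $W(x)$ is the union of the $W_v$ over the support of $x$. For every set $W$ of configurations, therefore,

$$\#\{x:W(x)\subseteq W\}=\prod_{v:\,W_v\subseteq W}d_v .$$

By induction on $W$, the numbers $\prod_{v:W_v=W}d_v$ are preserved by $\Phi$. This inversion is similar to the counting of mixture components by Kivva et al. (2021).

For an observed vertex $v$, the set $W_v$ is the smallest $W(x)$ with $x_v\neq0$, so it is preserved too. The latent vertices with a given $W_v$ form one class of twins. Dividing out the observed factors therefore pairs the classes of the two models, with equal numbers of levels. Finally, distinct vertices $u$ and $v$ are adjacent if and only if configurations $x,x'$ with $W(x)=W_u$ and $W(x')=W_v$ are not separated. So the pairing preserves adjacency. □

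Part (ii) allows the neighbourhood of one latent variable to be contained in that of another. It needs no analogue of the subset condition used by Kivva et al. (2021) and Zhang et al. (2026) to recover the latent distribution. Those authors, however, allow more general measurement distributions.

## 6 Discussion

In the Gaussian case, ancestral graphs summarise the independence structure of a latent variable model by a graph on the observed variables (Richardson and Spirtes, 2002). Didelez and Edwards (2004) noted the lack of a corresponding parameterisation for mixed variables. Theorem 1 shows how much an exact description of the mixed margins would have to retain. Already for one binary response and one continuous covariate, models with different numbers of revealed latent states have different sets of margins.

The identification rests on the parametric form of the regressions. It says nothing about precision, which can be expected to be poor near collapsible submodels, or about robustness to misspecification. Genericity is also essential, since a zero coefficient can restore collapsibility.

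Two problems remain open. Firstly, restrictions on the table part can identify unrevealed variables, as they do in latent class models. An exact criterion for every $\mathcal M$ would have to settle the purely discrete case, which is why the converse in Theorem 2 concerns $\overline{\mathcal M}$. Secondly, without (C2) the margins involve logistic–normal integrals rather than ratios of exponential sums. We do not know what replaces the propagation rule in that case.
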